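# Emergence of a Leader in LQ Nash Games with Many Symmetric Players

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A deterministic Linear Quadratic game with $M$ identical players, coupled through their average state and control, is considered. We ask which stationary Linear Feedback Nash equilibria attract the finite horizon equilibria when the terminal costs are not exactly equal. For symmetric equilibria with a stabilizing limit as $M\to\infty$ we obtain an eigenvalue test, stricter than the known test for equal terminal costs. We then study the scalar games in which the two eigenvalues of the limit Hamiltonian are real, distinct and to the left of the closed loop eigenvalue of an isolated player. For large $M$ these games have a stable equilibrium in which one player leads: his effect on the average state does not vanish as $M\to\infty$. Among equilibria with convergent coefficients and a fixed number of equal leaders, zero included, it is the only stable one up to relabeling. If moreover one of the two eigenvalues is sufficiently negative and the common terminal weight is below an explicit bound, any reduction of one player's terminal weight, however small, makes him the leader in the long horizon limit.

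## 1. INTRODUCTION

When many identical players interact through averages, one expects each of them to become negligible. Ref. 1 makes this precise for deterministic LQ games over an infinite horizon. It restricts attention to symmetric strategies, describes their limit by a "perturbed Hamiltonian" $H$, and calls an equilibrium "Stable" when it attracts the equilibria of long finite horizon games. One reason given for the restriction is that finite horizon equilibria are symmetric. This requires exactly equal terminal costs. If they differ slightly, is a "Stable" equilibrium still the long horizon limit, and if not, what replaces it?

Proposition 2 answers the first question in the matrix case, apart from a borderline case: a second eigenvalue condition is needed. For the scalar games in which this condition is strictly violated, Proposition 4 constructs an equilibrium with a single leader and proves that it is stable against all small perturbations of the terminal costs. It also proves that, among equilibria with convergent coefficients, those with no leader or with a fixed number $k\ge2$ of equal leaders are unstable. Proposition 5 starts from a common terminal weight below an explicit bound and lowers it for one player. That player acquires an influence of order one at horizons of order $\log M$. If one eigenvalue of $H$ is sufficiently negative, the finite horizon equilibria converge to the equilibrium that he leads, so the limits in the horizon and in $M$ do not commute.

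The closest earlier works are Refs. 1, 3 and 4. Refs. 1 and 3 study long horizons within the symmetric class. Ref. 4 allows unequal players and proves that the two limits commute for a class of LQ games with strongly displacement monotone costs. Selection of stationary equilibria by the Riccati flow is studied in Ref. 5 for two players with a common state. Our limit equations are of the type met in games with a major player (Refs. 6, 7), but there his influence is written into the data, whereas here it exists only in the strategies. The equilibria of Ref. 8 escape the mean field limit by means of punishments, which play no role here. The symmetry broken in Ref. 9 is one between two destinations. The idea that surplus stable eigenvalues leave room for self-fulfilling expectations comes from rational expectations models (Ref. 10), and the time scale $\log M$ is familiar from unstable particle systems (Ref. 11). We know of no earlier result in which a major player arises among identical players as a stable long horizon limit.

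## 2. PROBLEM STATEMENT

As in Ref. 1, player $i=1,\dots,M$ has state $x_i\in R^n$, control $u_i$, and

$$\frac{dx_i}{dt}=A_1x_i+A_2z+B_1u_i+B_2\bar u,\qquad z=w\sum_j x_j,\quad \bar u=w\sum_j u_j,\quad w=\frac1M, \tag{1}$$

$$J_i=\frac12\int_0^\infty (x_i^\top Qx_i+u_i^\top u_i)\,dt,\qquad Q=Q^\top\ge0. \tag{2}$$

Write (1) as $dx/dt=\mathbb Ax+\sum\mathbb B_iu_i$, and put $x_i^\top Qx_i=x^\top\mathbb Q_ix$. Suppose that the integral is stopped at a finite time and a terminal cost $\frac12x^\top\mathbb P_i(0)x$ is added. Let $\tau$ be the time to go, and let a dot denote $d/d\tau$. The Linear Feedback Nash strategies are $u_i=-\mathbb B_i^\top\mathbb P_i(\tau)x$, with values $V_i=\frac12x^\top\mathbb P_ix$, as long as the solution of

$$\dot{\mathbb P}_i=\mathbb P_i\mathbb F+\mathbb F^\top\mathbb P_i+\mathbb Q_i+\mathbb P_i\mathbb B_i\mathbb B_i^\top\mathbb P_i,\qquad \mathbb F=\mathbb A-\sum_j\mathbb B_j\mathbb B_j^\top\mathbb P_j \tag{3}$$

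exists (Ref. 2).

**Definition 1** An *equilibrium* is a stationary solution of (3) with $\mathbb F$ Hurwitz, such that each $u_i$ minimizes $J_i$ over all controls, given the strategies of the others.

By standard LQ theory the last requirement holds if each pair $(\mathbb Q_i,\mathbb F+\mathbb B_i\mathbb B_i^\top\mathbb P_i)$ is detectable.

**Definition 2** An equilibrium is *robustly stable* if the linearization of (3), on all $M$-tuples of symmetric matrices, is Hurwitz. It is *unstable* if this linearization has an eigenvalue with positive real part.

A robustly stable equilibrium attracts an open set of terminal costs. An unstable one attracts only a null set, by the center-stable manifold theorem.

To compare different $M$, we single out the players $1,\dots,r$ and put $e_i=x_i-z$, $\zeta=(e_1,\dots,e_r,z)$. For $M\ge r+3$, let $\mathcal X_r$ be the space of tuples of the form

$$V_j=\tfrac12\zeta^\top P_j\zeta\quad(j\le r),\qquad V_i=\tfrac12e_i^\top Ke_i+e_i^\top W\zeta+\tfrac12\zeta^\top R\zeta\quad(i>r), \tag{4}$$

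with coordinates $X=(K,W,P_1,\dots,P_r,R)$. The inclusion $\mathcal X_r\subset\mathcal X_{r+1}$ does not depend on $M$.

**Definition 3** A *$k$-branch* is a sequence of equilibria in $\mathcal X_k$, with $M\to\infty$, which are invariant under permutations of the players $1,\dots,k$ and whose coordinates converge. The limit of $W$ has the form $(G,\dots,G,Y)$. If $G\ne0$, we call these $k$ players *leaders*.

The equilibria of Ref. 1 are $0$-branches.

## 3. STABILITY OF THE NASH SOLUTION

We have $de_i/dt=A_1e_i+B_1(u_i-\bar u)$ and $dz/dt=(A_1+A_2)z+(B_1+B_2)\bar u$. On $\mathcal X_r$ the players $i>r$ use a common linear rule $u(e_i,\zeta)$. Since $\sum_{i=1}^M e_i=0$,

$$\begin{aligned}u_i&=-B_1^\top\partial_{e_i}V_i-w\Big[(B_1+B_2)^\top\partial_z-B_1^\top\sum_l\partial_{e_l}\Big]V_i,\\ \bar u&=u(0,\zeta)+w\sum_{j\le r}\big(u_j-u(e_j,\zeta)\big).\end{aligned}\tag{5}$$

Equation (3) says that $\dot V_i$ is the running cost plus the derivative of $V_i$ along the closed loop. Hence $\mathcal X_r$ is invariant, and on it (3) reads $\dot X=f_r(X,w)$ with $f_r$ polynomial.

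Let $E_j\zeta=e_j$, $E_0\zeta=z$, $C_j=E_j+E_0$ and $S=B_1B_1^\top$. At $w=0$ the system is

$$\dot K=KA_1+A_1^\top K+Q-KSK, \tag{6a}$$
$$\dot W=WF+A_1^\top W+QE_0, \tag{6b}$$
$$\dot P_j=P_jF+F^\top P_j+C_j^\top QC_j+P_jE_j^\top SE_jP_j, \tag{6c}$$
$$\dot R=RF+F^\top R+E_0^\top QE_0+W^\top SW, \tag{6d}$$

where

$$F=A_0+vW-\sum_{j=1}^rE_j^\top SE_jP_j,$$

$A_0=\mathrm{diag}(A_1,\dots,A_1,A_1+A_2)$, and $v$ is the block column $(S,\dots,S,-(B_1+B_2)B_1^\top)$. Put $\Phi=A_1-SK$.

Consider the limit of a $k$-branch. Let $\mathcal C$ be the linearization there of the closed subsystem (6b,c) with $r=k$. Define a matrix $\mathcal N$, acting on block columns $Z=(Z_0,\dots,Z_k)$, by

$$\begin{aligned}(\mathcal NZ)_0&=(A_1^\top+Wv)Z_0-\sum_{l=1}^k WE_l^\top SE_lZ_l,\\ (\mathcal NZ)_j&=F^\top Z_j+P_jvZ_0-\sum_{l\ne 0,j}P_jE_l^\top SE_lZ_l.\end{aligned}\tag{7}$$

It describes how a small reaction to the state of one more player propagates.

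**Proposition 1**

**1.1** If for some $r\ge k$ the linearization of (6b,c) at the limit has an eigenvalue with positive real part, the branch is unstable for large $M$. For $r=k+1$ its spectrum contains $\mathrm{spec}\,\mathcal N+\mathrm{spec}\,\Phi$.

**1.2** If $F$, $\Phi$, $\mathcal C$ and $Z\mapsto\mathcal NZ+Z\Phi$ are Hurwitz, the branch is robustly stable for large $M$.

**Proof**
Regard the limit as a point of $\mathcal X_r$, $r>k$. Up to ordering, its closed loop matrix is $\mathrm{diag}(F,\Phi,\dots,\Phi)$. For $j>k$, a perturbation of $P_j$ changes only the row of this matrix that belongs to $e_j$. Neither $W$ nor $P_l$, $l\neq j$, involves $e_j$, and in the equation for $P_j$ the change cancels against the last term of (6c). So these perturbations form triangular blocks, on which the Lyapunov operator of the closed loop matrix acts.

The perturbations of $W,P_1,\dots,P_k$ split according to their degree in $e_{k+1},\dots,e_r$. Degree zero gives $\mathcal C$. In degree one, add $Z_0e_i$ to $W\zeta$ and $(e_1,\dots,e_k,z)^\top Z_je_i$ to $V_j$; then (6b,c) give $\dot Z=\mathcal NZ+Z\Phi$. Degree two gives the Lyapunov operator of $\Phi$. Equations (6a) and (6d) add only triangular Lyapunov blocks. Since $\mathcal X_r$ is invariant and eigenvalues are continuous, 1.1 follows. Under the assumptions of 1.2, the linearization of (3) is Hurwitz on $\mathcal X_{k+3}$ for large $M$.

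Now take $r=k+3$. The full linearization commutes with permutations of the players $k+1,\dots,M$. A perturbation of one block entry of one $\mathbb P_i$ involves at most three players. Hence the whole space is spanned by permuted copies of the subspace $\mathcal Y$ fixed by permutations of $r+1,\dots,M$, and every eigenvalue occurs on $\mathcal Y$.

Let $N_i=\{x:\zeta=0,\ e_i=0\}$. By symmetry, the $i$-th form of an element of $\mathcal Y$ is a form in $(e_i,\zeta)$ plus a form on $N_i$, with no cross terms. So $\mathcal Y/\mathcal X_r$ is described by the restrictions to the $N_i$. At the equilibrium $\mathbb P_iN_i=0$ and $\mathbb FN_i\subset N_i$. The linearization therefore acts on these restrictions by the Lyapunov operator of $\mathbb F|_{N_i}$, which is Hurwitz. ●

For $k=0$ we have $W=Y$, $F=A_1+A_2-(B_1+B_2)B_1^\top Y$ and $\mathcal N=A_1^\top-Y(B_1+B_2)B_1^\top$. As shown in Ref. 1, Eq. (35), the matrix

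$$H=\begin{bmatrix}A_1+A_2&-(B_1+B_2)B_1^\top\\-Q&-A_1^\top\end{bmatrix} \tag{8}$$

has the eigenvalues $\lambda_1,\dots,\lambda_n$ of $F$ and the eigenvalues $\lambda_{n+1},\dots,\lambda_{2n}$ of $-\mathcal N$.

**Proposition 2**
Consider a $0$-branch whose limit has $F$ and $\Phi$ Hurwitz, and let $\lambda_*=\min_{j>n}\mathrm{Re}\,\lambda_j$. If all the eigenvalues of $F$ and of $\Phi$ have real part less than $\lambda_*$, the branch is robustly stable for large $M$. If one has real part greater than $\lambda_*$, the branch is unstable for large $M$.

**Proof**
Here $\mathcal CZ=\mathcal NZ+ZF$. Apply Proposition 1. ●

**Comment 1**
The condition on $F$ is that of Ref. 1. The condition on $\Phi$ cannot be seen within the symmetric class. Both hold if $H$ has only $n$ eigenvalues in the open left half plane.

## 4. THE SCALAR GAME

Let $A_1=\alpha$, $A_2=a$, $B_1=1$, $B_2=b$, $Q=q>0$. By rescaling time we take $\alpha^2+q=1$. The limit of any branch has $K\ge0$, so $K=\alpha+1$ and $\Phi=-1$. From now on we assume

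$$\chi(s):=\det(s-H)=s^2-1-a(s+\alpha)-qb=(s+\mu_1)(s+\mu_2),\qquad \mu_1>\mu_2>1. \tag{9}$$

Put

$$T=\mu_1+\mu_2,\quad D=\mu_1\mu_2,\quad \Sigma=\mu_1^2+\mu_2^2,\quad \Omega=\chi(1)\chi(-1)=D^2-\Sigma+1>0.$$

Then $a=-T$ and $q(1+b)=-\chi(-\alpha)<0$, so $\alpha\in(-1,1)$, $\mu_1$ and $\mu_2$ can serve as the parameters. The two symmetric limits have $Y=Y_j=q/(\mu_j-\alpha)$, $j=1,2$. The first is "Stable" in the sense of Ref. 1, but by Proposition 2 both branches are unstable.

Consider the limit of a $k$-branch with $G=-\gamma\ne0$. Let $d_j=E_j^\top$, $d=d_1$ and $\Psi\zeta=(z,W\zeta)$. By (6b), $\Psi F=H\Psi$. If $k=1$, $\Psi$ is invertible. If $k\ge2$, by symmetry $F$ acts on $\ker\Psi$ as a scalar $-\mu_0\le0$, and evaluating (6c) on $d_1-d_2$ shows that $\mu_0\neq0$. In both cases $F$ is Hurwitz.

With $L=d^\top P_1$, define

$$\hat x=C_1(s-F)^{-1}d,\quad \hat u=1-L(s-F)^{-1}d,\quad \varphi=(s-\alpha)\hat x-\hat u,\quad \Gamma=(s+\alpha)\hat u-q\hat x.$$

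We write $f^*(s)=f(-s)$. For any row $L$, the equation $P_1F+F^\top P_1+L^\top L+qC_1^\top C_1=0$ implies

$$\hat u\hat u^*+q\hat x\hat x^*-1=\vartheta+\vartheta^*,\qquad \vartheta=(d^\top P_1-L)(s-F)^{-1}d. \tag{10}$$

Here $\vartheta=0$, and (10) is Kalman's identity (Ref. 12). The state equation and $\Psi F=H\Psi$ give

$$\varphi=(a,-b)(s-H)^{-1}(0,G)^\top=\gamma\,\frac{a+b(s-\alpha)}{\chi(s)}. \tag{11}$$

By (9), $(\alpha\pm1)\varphi(\pm1)=-\gamma$. Expanding the definitions gives

$$\Gamma+(s+\alpha)\varphi=(s^2-1)\hat x,\qquad \Gamma\Gamma^*+q\varphi\varphi^*=(1-s^2)(\hat u\hat u^*+q\hat x\hat x^*). \tag{12}$$

Therefore

$$\Gamma(\pm1)=\gamma,\qquad \Gamma\Gamma^*=1-s^2-q\varphi\varphi^*. \tag{13}$$

Stability will be decided by a cubic in the numerator of $\Gamma$. We first collect the algebra that is needed.

**Proposition 3**
Let $\nu(s)=s^3+ms^2+(\theta-1)s+\nu_0$ be real, with $\nu(1)>\nu(-1)>0$ and $m^2=\Sigma-1+2\theta$. Put

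$$p(y)=\tfrac12\nu''(y)\chi(y)^2+\nu(y)\big[\nu'(y)+(y+\mu_1)^2+(y+\mu_2)^2\big].$$

**3.1** If $m<0$, then $\nu$ has a zero with real part greater than $1$.

**3.2** If $m>0$, then $p(0)>0$.

**3.3** If $m>0$, $\nu(\pm1)=\gamma\chi(\pm1)$ and $\nu_0\le D$, then all zeros of $\nu$ have real part less than $1$, and $p$ is Hurwitz.

**Proof**
We have $2\theta=\nu(1)-\nu(-1)>0$, so $|m|>1$, and

$$\nu(1+s)=s^3+(3+m)s^2+(2+2m+\theta)s+\nu(1).$$

If this cubic has no zero with positive real part, its coefficients are nonnegative and $(3+m)(2+2m+\theta)\ge\nu(1)>2\theta$. This is impossible for $m<-1$, which proves 3.1.

Let $m>0$. Put $U=T+m$, $g=\nu(-1)$ and $B=m^2-\theta=(m^2+\Sigma-1)/2>m$. Expansion gives $p=8y^5+8Uy^4+p_3y^3+p_2y^2+p_1y+p_0$, with

$$\begin{aligned}p_3&=6T^2+4Tm+10\theta-8,\\ p_2&=2T(3D-1)+2m(T^2-4)+\theta(3m+2T+5)+5g,\\ p_1&=3\Omega+2Tm(D-1)+\theta(B+2U-5)+2Ug,\\ p_0&=mD^2+\nu_0B=m\Omega+\theta(B-m)+gB.\end{aligned}$$

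All are positive, which proves 3.2.

Under the assumptions of 3.3, $\nu(1)\le m+\theta+D<m+\theta+m^2<(3+m)(2+2m+\theta)$. So $\nu(1+s)$ is Hurwitz.

Next, $\theta=T\gamma$ and $m+\nu_0=(1+D)\gamma$. Since $2<T<1+D$, we get $\theta<m+D$. Hence $(m-1)^2<T^2$, and then $\gamma<\chi(1)/(1+D)$. Also $D\le T^2/4$ and $1<\sqrt{\Sigma-1}<\min(m,T-1)$. These facts yield

$$\tfrac12T<m<T+1<\tfrac32T,\qquad m\le T-1+\theta,\qquad B\le\tfrac12m(U-1)\le mT\le\tfrac14U^2,$$

$$Tg\le\Omega\le(D-1)^2\le\tfrac14T^2(D-1),\qquad g=\theta\chi(-1)/T\le\tfrac14\theta(T-2).$$

We use them to prove three inequalities.

*(i) $Up_1>14p_0$.* The difference is

$$\big[(3U-14m)\Omega+2UTm(D-1)\big]+g(2U^2-14B)+\theta\big[U(B+2U-5)-14(B-m)\big].$$

With $x=m/T$, the first term is at least $\Omega T(8x^2-3x+3)$. So the first two together are at least $gT^2(10x^2-13x+5)>0$. The last bracket, divided by $B$, is at least

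$$U-6-\frac{20}U+\frac{28}{U-1}\ge (U-1)+\frac8{U-1}-5>0.$$

*(ii) $Up_3-p_2>2.2\,U^3$.* Since $p_3=\frac52U^2+\frac12(T-m)^2+6D+4\theta-5$,

$$Up_3-p_2\ge\big(\tfrac52U^3-2mT^2\big)+(6mD+3m-3T)+\big(\theta(m+2T-5)-5g\big).$$

The last two terms are positive, and $2mT^2\le8U^3/27$.

*(iii) $U(14p_2-Up_3)>52p_1$.* We have

$$Up_3=20T^2m+T(10T/U-4)(T^2-m^2)+U(10\theta-8),$$

where $0<10T/U-4<8/3$ and $T^2-m^2<2D+1$. Thus

$$14p_2-Up_3\ge78T(D-1)+56T-m(104-8T^2)+\theta(32m+18T+70)+70g.$$

Moreover $m(104-8T^2)\le56T+72\theta$. This is clear if $T^2\ge13$, and otherwise it follows from $m\le T-1+\theta$. Consequently

$$U(14p_2-Up_3)-52p_1\ge(D-1)(39T^2-26Tm)+\theta\big[U(6m+9.5T-89)+26m+260\big].$$

The first term is positive, and the bracket is at least $7U^2-81U+260>0$.

By the Liénard–Chipart criterion, it remains to check two Hurwitz determinants. By (i)–(iii),

$$\Delta_2=8(Up_3-p_2)>17.6\,U^3,$$
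$$\Delta_4=\Delta_2(p_2p_1-p_3p_0)-64(Up_1-p_0)^2>\big(17.6\cdot\tfrac{52}{14}-64\big)U^2p_1^2>0.\qquad ●$$

We can now give the main result.

**Proposition 4**
Assume (9).

**4.1** There is exactly one $\gamma>0$ such that

$$\Big((1+D)\gamma-\sqrt{\Sigma-1+2T\gamma}\Big)^2+q(a-b\alpha)^2\gamma^2=D^2. \tag{14}$$

For all large $M$ the game has a robustly stable equilibrium in $\mathcal X_1$, and these equilibria form a $1$-branch with $G=-\gamma$. In its limit, the average state started from $z(0)=0$ is

$$z(t)=(1+b)\,\gamma\,x_1(0)\,\frac{e^{-\mu_2t}-e^{-\mu_1t}}{\mu_1-\mu_2}. \tag{15}$$

**4.2** For every $k\ge0$, every $k$-branch either coincides with this one for large $M$ or is unstable for large $M$.

**Proof**

*Step 1: no leaders.* If $k=0$ or $G=0$, the first row of $\mathcal N$ is $(\alpha-(1+b)Y,0,\dots,0)$, with $Y\in\{Y_1,Y_2\}$. So $\mathcal N$ has the eigenvalue $\mu_2$ or $\mu_1$, and Proposition 1.1 gives instability.

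*Step 2: one leader, necessary conditions.* Let $k=1$, $G\neq 0$, $P=P_1$ and $\kappa=\alpha+Wv$. The first component of (6b) gives $d^\top Pd=\alpha+\kappa$. The first row of (6c) gives $L(F+\alpha)+Gv^\top P+qC_1=0$. Multiplying the latter by $(s-F)^{-1}d$, we obtain

$$\Gamma(s)=s-\kappa+G\Lambda(s),\qquad \Lambda(s)=v^\top P(s-F)^{-1}d. \tag{16}$$

By (7) and the Schur complement formula, $\nu:=\chi\Gamma=\det(s-\mathcal N)$. Name its coefficients as in Proposition 3.

The first condition in (13) says that $\theta=T\gamma$ and $\nu_0=(1+D)\gamma-m$. The second, multiplied by $\chi\chi^*$, equates two even sextics. They have the same leading coefficient and, by the first condition, agree at $s=1$. Comparing the coefficients of $s^4$ and $s^0$, it is therefore equivalent to

$$m^2=\Sigma-1+2\theta,\qquad \nu_0^2+q(a-b\alpha)^2\gamma^2=D^2. \tag{17}$$

If $\gamma<0$, then $\nu(1)<0$ and $\nu$ has a zero greater than $1$. If $\gamma>0$ and $m<0$, Proposition 3.1 applies. In both cases the branch is unstable by Proposition 1.1.

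There remains $\gamma>0$, $m>0$, and then (17) is (14). Regard $\theta$, $m$ and $\nu_0$ as functions of $\gamma>0$. The quotient $(D^2-\nu_0^2)/\gamma^2$ tends to $+\infty$ at $0$, because $\Omega>0$, and it is negative for large $\gamma$. Its derivative is $-2p(0)/(m\gamma^3)<0$. So (14) has exactly one positive root.

*Step 3: construction.* Take this root, put $G=-\gamma$ and $\Gamma=\nu/\chi$, and define $\varphi$ by (11). Then (13) holds. The first identity in (12) defines a function $\hat x=(s+c_0)/\chi$. With $\hat u=(s-\alpha)\hat x-\varphi$, the second gives $\hat u\hat u^*+q\hat x\hat x^*=1$.

Determine $Y$ from $c_0=(1+b)(Y-G)-\alpha-a$, and put $W=(G,Y)$, $F=\Psi^{-1}H\Psi$. Then (6b) is stationary, $F=A_0+vW-dL$ for a unique row $L$, and $\hat x,\hat u$ are the transfer functions defined before (10).

Let $P$ solve the Lyapunov equation preceding (10). Then $\vartheta+\vartheta^*=0$. Since $\vartheta$ is stable and strictly proper, it vanishes. The pair $(F,d)$ is controllable because $G(1+b)\ne0$, so $L=d^\top P$ and (6c) is stationary. Finally (6d) determines $R$. All these choices were forced, so there is exactly one stationary point $X_*$ with $K=\alpha+1$, $G<0$ and $m>0$. Formula (15) follows from $\Psi F=H\Psi$.

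*Step 4: stability.* By Proposition 3.3, $\mathcal N-1$ is Hurwitz. Suppose that $\mathcal C$ has an eigenvalue $\lambda$ with $\mathrm{Re}\,\lambda\ge0$:

$$\lambda\tilde W=\tilde W(F+\kappa)-Gd^\top\tilde P,\qquad \lambda\tilde P=\tilde PF+F^\top\tilde P+Pv\tilde W+(Pv\tilde W)^\top.$$

Since $F$ is Hurwitz, $\tilde W\ne0$. By controllability, $\Xi(s)=\tilde W(s-F)^{-1}d$ is not zero. Put $\Theta(s)=d^\top\tilde P(s-F)^{-1}d$, $\xi_1=\tilde Wd$ and $s'=\lambda-s$. The two equations give

$$(s'-\kappa)\Xi(s)+\xi_1=-G\Theta(s),\qquad \Theta(s)+\Theta(s')=\Lambda(s')\Xi(s)+\Lambda(s)\Xi(s').$$

By (16), it follows that $\Gamma(s')\Xi(s)+\Gamma(s)\Xi(s')+2\xi_1=0$.

Put $y=\lambda/2$, $s=y+\sigma$ and $\chi(s)\Xi(s)=\xi_1\sigma+\xi_0$. Clear denominators and compare the coefficients of $\sigma^2$ and $\sigma^0$:

$$\tfrac12\nu''(y)\,\xi_0=\big[\nu'(y)+(y+\mu_1)^2+(y+\mu_2)^2\big]\xi_1,\qquad \nu(y)\,\xi_0=-\chi(y)^2\xi_1.$$

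Hence $p(y)=0$, contradicting Proposition 3.3. So $\mathcal C$ is Hurwitz.

The implicit function theorem now continues $X_*$ to a locally unique zero of $f_1(\cdot,w)$ for small $w$. The matrix $\mathbb F$ is Hurwitz, since it acts on $\zeta$ nearly as $F$, and on $\{\zeta=0\}$ nearly as $-1$.

It remains to check detectability. The modes with $e_i=0$, $\zeta=0$ are stable, and detectability is an open property, so it suffices to check the limit systems. For $i>1$, the only possibly unstable mode of $(e_i,\zeta)$ is the direction $e_i$, which $x_i$ observes. For $i=1$, an unobservable eigenvalue of $F+dL$ is a common zero of $\chi\hat u$ and $\chi\hat x$. It is then a zero of $\nu$ and, by (10), of $\chi\chi^*$. Since the zeros of $\nu$ have real part less than $1<\mu_2$, it is negative. Thus we have equilibria, and Proposition 1.2 completes 4.1. Local uniqueness gives 4.2 for $k=1$.

*Step 5: several leaders.* Let $k\ge2$ and $G\ne0$. For $r\in\{k,k+1\}$ and $W=(G_1,\dots,G_r,Y)$ near the limit, the maps $\Psi_j\zeta=(e_j,z,W\zeta)$ are onto. Consider points with $P_j=\Psi_j^\top\Pi_j\Psi_j$. Put

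$$\iota=(1,0,0)^\top,\quad o=(0,0,1)^\top,\quad c=(1,1,0)^\top,\quad L_j=(\iota+G_jo)^\top\Pi_j,$$
$$F_j=\mathrm{diag}(\alpha,H)+\iota(o^\top-L_j).$$

Since $\Psi_jF-\dot\Psi_j=F_j\Psi_j$, these points form a locally invariant manifold of (6b,c), on which

$$\dot\Pi_j=\Pi_jF_j+F_j^\top\Pi_j+L_j^\top L_j+qcc^\top,\qquad \dot G_j=G_j(\varsigma-L_j\iota). \tag{18}$$

Here $\varsigma=2\alpha+Wv-\sum_lG_lL_lo$. Both $\varsigma$ and $\dot Y$ are symmetric in the pairs $(G_l,\Pi_l)$.

The limit lies on this manifold. Indeed, for $j\le k$ the subspace $\ker\Psi_j$ is $F$-invariant, and by symmetry $x_j$ and $u_j$ vanish on it, so $P_j$ does too. For $j=k+1$, use (4) and the fact that $R$ factors through $\Psi$, by (6d).

At the limit $F_1\iota=-\mu_0\iota$, so $\varsigma=L_1\iota=\alpha+\mu_0$. Since $G_{k+1}=0$ and $L_{k+1}\iota=\alpha+1$, the linearization of (18) has the eigenvalue $\mu_0-1$.

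Put $\beta=\iota+Go$, $\pi=G\Pi_1o=L_1^\top-\Pi_1\iota$, and

$$\nu(s)=\det(s-F_1-\beta\pi^\top),\qquad \Gamma_0(s)=1-\pi^\top(s-F_1)^{-1}\beta=\frac{\nu(s)}{(s+\mu_0)\chi(s)}.$$

On vectors with $Z_1=\Psi_1^\top\xi$, $Z_2=-\Psi_2^\top\xi$ and all other blocks zero, $\mathcal N$ acts as $F_1^\top+\pi\beta^\top$. So the zeros of $\nu$ are eigenvalues of $\mathcal N$. By Proposition 1.1 we may therefore assume that $\mu_0\le1$ and that $\nu$ has no zero with real part greater than $1$.

The first row of the stationary equation for $\Pi_1$ is $L_1(F_1+\alpha)+qc^\top=\pi^\top(F_1-\mu_0)$. Multiplying it by $\iota$, and by $(s-F_1)^{-1}\beta$, gives

$$\pi^\top\iota=\frac{\mu_0^2-1}{2\mu_0},\qquad \Gamma=(s-\mu_0)\Gamma_0. \tag{19}$$

Now (13) forces $\mu_0<1$, $\gamma>0$, $m^2=\Sigma-1+2\theta$ and

$$\nu(1)>\gamma\chi(1)>\gamma\chi(-1)>\nu(-1)>0.$$

By Propositions 3.1 and 3.2, $p(0)>0$.

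Perturb $(G_1,\Pi_1)$ by $(G\eta,\tilde\Pi)$, and $(G_2,\Pi_2)$ by the opposite amount. To first order $\varsigma$ and $\dot Y$ do not change, so the eigenvalue problem is

$$\lambda\eta=-\tilde L\iota,\qquad \tilde L=\beta^\top\tilde\Pi+\eta\pi^\top,\qquad \lambda\tilde\Pi=\tilde\Pi F_1+F_1^\top\tilde\Pi+\pi\tilde L+(\pi\tilde L)^\top.$$

Let $v_0=\iota,v_1,v_2$ be eigenvectors of $F_1$ for $-\mu_0,-\mu_1,-\mu_2$. Write $\beta=\sum\beta_lv_l$, $\pi_l=\pi^\top v_l$ and $\ell_l=\tilde Lv_l$. For $\lambda\ge0$ we can eliminate $\tilde\Pi$, which leaves

$$\Gamma_0(\lambda+\mu_j)\ell_j-\pi_j\Big(\eta+\sum_{l=0}^2\frac{\beta_l\ell_l}{\lambda+\mu_j+\mu_l}\Big)=0\quad(j=0,1,2),\qquad \ell_0+\lambda\eta=0.$$

The determinant $\Delta(\lambda)$ of this system in $(\ell_0,\ell_1,\ell_2,\eta)$ is continuous, and $\Delta(\lambda)/\lambda\to1$ as $\lambda\to\infty$. At $\lambda=0$, eliminate $\ell_0$ by the last equation and $\eta$ by the first. With $\rho_j$ the residue of $\nu/\chi$ at $-\mu_j$, this gives

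$$\Delta(0)=\frac{\pi_0}{\chi(\mu_0)}\Big[\prod_{j=1}^2\Big(\frac{\nu(\mu_j)}{2\mu_jT}+\frac{\rho_j}{2\mu_j}\Big)-\frac{\rho_1\rho_2}{T^2}\Big]=\frac{\pi_0\,p(0)}{DT\chi(\mu_0)}.$$

By (19), $\Delta(0)<0$. Hence there is a positive eigenvalue, and the branch is unstable. ●

**Comment 2**
Condition (9) forces $b<-1$, but it does not require coupled controls. The invertible substitution $x_i=\xi_i+b\bar\xi$, where $\bar\xi$ is the average of the $\xi_i$, turns the game into

$$d\xi_i/dt=\alpha\xi_i+a\bar\xi+u_i,\qquad\text{with running cost}\quad \tfrac12\big(q(\xi_i-|b|\bar\xi)^2+u_i^2\big).$$

This is the usual mean field tracking game (Ref. 3) without noise. Each player aims beyond the average, and the average is damped.

**Comment 3**
Take $\alpha=0$, $q=1$, $a=-5$, $b=-7$, so that $\mu_1=3$ and $\mu_2=2$. The "Stable" symmetric limit is $u_i=-x_i+\frac23z$. The robustly stable limit is

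$$u_1\approx-0.24x_1+0.20z,\qquad u_i\approx-x_i+1.07x_1-0.29z\quad(i>1).$$

**Comment 4**
Apart from the form of (15), Steps 2–4 remain valid for $\mu_1=\mu_2>1$, and the resulting stable point persists under small changes of $a$ and $b$. So there is an open set of games in which $H$ has nonreal eigenvalues, and hence no symmetric branch exists, but a robustly stable branch with a leader does.

## 5. LONG FINITE HORIZONS

We keep assumption (9) and fix $q_f$ with $0<q_f<Y_2$. The players $i\ge2$ have terminal cost $\frac12q_fx_i^2$. Player 1 has terminal cost $\frac12(q_f-\delta)x_1^2$, where $0<\delta\le q_f$. The solution $X(\tau;\delta,w)$ of (3) lies in $\mathcal X_1$. Write $W=(G,Y)$ and $P_1=(P_{ij})$. Initially $G=0$, $K=Y=q_f$ and $P_{11}=q_f-\delta$.

At $w=0$,

$$\dot G=G(2\alpha+Wv-P_{11}), \tag{20}$$

so $G$ stays zero. Then $\dot Y=-(1+b)(Y-Y_1)(Y-Y_2)$, and $Y\to Y_1$. Both $K$ and $P_{11}$ solve (6a) and tend to $\alpha+1$. The other coordinates solve, successively, linear equations whose coefficients have negative limits. Thus $X(\tau;\delta,0)$ tends to the "Stable" symmetric point $X_s$, uniformly in $\delta\in[0,q_f]$.

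In $\mathcal X_1$ this point is a hyperbolic saddle whose only unstable eigenvalue is $\mu_2-1$. Let $X^u(s)$ be the solution of (6) that leaves it with $G<0$, with a fixed choice of time origin. By (20), $G<0$ all along $X^u$.

**Proposition 5**

**5.1** There are horizons $\tau_{M,\delta}$ such that, as $M\to\infty$,

$$\frac{\tau_{M,\delta}}{\log(M/\delta)}\to\frac1{\mu_2-1},\qquad X(\tau_{M,\delta}+s;\delta,1/M)\to X^u(s).$$

The convergence is uniform in $\delta\in(0,q_f]$, and locally uniform in $s$ on the interval of existence of $X^u$.

**5.2** For each $\alpha$ and $\mu_2$ there is $\bar\mu$ with the following property. If $\mu_1>\bar\mu$, then for all large $M$ and every $\delta\in(0,q_f]$, the solution exists for all $\tau\ge0$ and converges to the equilibrium of Proposition 4.1. In particular

$$\lim_{M\to\infty}\lim_{\tau\to\infty}G=-\gamma\ne0=\lim_{\tau\to\infty}\lim_{M\to\infty}G.$$

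**Proof**
We treat $w$ as a real parameter and denote $\partial_w|_{w=0}$ by a prime.

*Step 1: the first order term in $w$.* At $w=0$ the common value $V(e,e_1,z)$ of the players $i\ge2$ does not involve $e_1$. By (5), the coefficient of $e_1$ in $\bar u$ is therefore $-w\psi+O(w^2)$, where $\psi=G'+P_{11}-K$. Also by (5),

$$\dot V=\tfrac12q(e+z)^2-\tfrac12V_e^2+V_e(\alpha e-\bar u)+V_{e_1}(\alpha e_1+u_1-\bar u)+V_z\big((\alpha+a)z+(1+b)\bar u\big)+O(w^2).$$

The coefficient of $w\,e\,e_1$ gives

$$\dot G'=(2\alpha-K-P_{11})G'+(K-(1+b)Y)\psi.$$

By (6a), $P_{11}-K$ solves the same equation without its last term. Adding the two,

$$\dot\psi=\big(2\alpha-P_{11}-(1+b)Y\big)\psi,\qquad\psi(0)=-\delta. \tag{21}$$

The coefficient in (21) tends to $\mu_2-1>0$.

*Step 2: passage near the saddle.* For small $w$ the saddle persists, with unstable eigenvalue $\lambda_w\to\mu_2-1$. Choose local coordinates $(h,X_\perp)$, smooth in $w$, in which its stable and unstable manifolds are $h=0$ and $X_\perp=0$, and such that $h=G$ at $w=0$. In a small box, $X_\perp$ decays exponentially and

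$$\dot h=\big(\lambda_w+O(|h|+|X_\perp|)\big)h. \tag{22}$$

Fix $\tau_0$ such that $X(\tau;\delta,0)$ is well inside the box for $\tau\ge\tau_0$ and all $\delta\in[0,q_f]$. Let $h(\tau;\delta,w)$ be the value of $h$ along the solution. By (20), $h'$ solves the differential equation in (21) for $\tau\ge\tau_0$. It differs from $G'$, and hence from $\psi$, by a bounded function. That equation has no nonzero bounded solution, so $h'=\psi$.

Now $h(\tau_0;\delta,w)$ vanishes for $w=0$. It also vanishes for $\delta=0$, because then the solution stays in $\mathcal X_0$, where the saddle is a sink. So it equals $\delta w$ times a smooth function. By (21), for small $w$ this function lies between two negative constants.

By (22), the solution reaches a fixed small negative value of $h$ at time $\lambda_w^{-1}\log(M/\delta)+O(1)$. At that time $X_\perp\to0$ as $M\to\infty$, uniformly in $\delta$. Continuous dependence on the initial point and on $w$ gives 5.1.

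*Step 3: the limit of $X^u$.* Put $\varepsilon=1/(\mu_1-\alpha)$ and $\omega=1/Y_2$. Then $\alpha+a=-\mu_2-1/\varepsilon$ and $1+b=-\omega/\varepsilon$. With $P=P_{11}$ and $(Y,P_{12},P_{22})=\varepsilon(y_0,y_1,y_2)$, system (6b,c) becomes

$$\dot G=G(2\alpha+G-P+\omega y_0),\qquad \dot P=2(\alpha+G)P-P^2+q+2\omega Gy_1,$$
$$\varepsilon\dot y_0=q-y_0+O(\varepsilon),\quad \varepsilon\dot y_1=q-y_1+\omega Gy_2+O(\varepsilon),\quad \varepsilon\dot y_2=q-2y_2+O(\varepsilon),$$

with polynomial remainders. At $\varepsilon=0$ the fast system has eigenvalues $-1,-1,-2$, and the reduced system is

$$\dot G=G(\alpha+\mu_2+G-P),\qquad \dot P=2(\alpha+G)P-P^2+q(1+\omega G)^2. \tag{23}$$

The quadrant $G<0$, $P>0$ is forward invariant. Its orbits are bounded, since $|G|$ decreases when $|G|>\alpha+\mu_2$, and the term $-P^2$ then bounds $P$.

Its closure contains two stationary points. One is the saddle $(0,\alpha+1)$, whose stable manifold lies in $G=0$. At the other, $P=\alpha+\mu_2+G$ and $G$ is the negative root of

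$$E(G):=(\alpha+G)^2+q(1+\omega G)^2=\mu_2^2.$$

This root is unique because $E(0)=1<\mu_2^2$. The Jacobian there has trace $G-2\mu_2<0$ and determinant $G\,dE/dG>0$, so the point is a sink.

The vector field (23), divided by $GP$, has divergence

$$\frac1P-\frac1G\Big(1+\frac{q(1+\omega G)^2}{P^2}\Big)>0.$$

So there are no cycles. There is no homoclinic loop either. By the Poincaré–Bendixson theorem, the orbit leaving the saddle with $G<0$ tends to the sink.

By Fenichel's theorem (Ref. 13), a compact, normally attracting piece of the critical manifold persists for small $\varepsilon$ as a locally invariant manifold. It contains all nearby stationary points, and its flow is $C^1$-close to the reduced flow. Take a piece containing the connecting orbit and its endpoints in its interior. A connection from a hyperbolic saddle to a sink survives $C^1$-small perturbations. Along $X^u$ we have $K\equiv\alpha+1$, and $R$ converges when $(W,P_1)$ does. Hence, for small $\varepsilon$, $X^u$ tends to a stationary point with $G<0$.

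By (16), at this point $m=T-\alpha-Wv=T-\alpha-G-\omega y_0$. This is positive for small $\varepsilon$, because $T\to\infty$. By Step 3 of the proof of Proposition 4, the point is $X_*$.

Finally, $X_*$ is a hyperbolic sink. For all small $w$, a fixed neighborhood of it lies in the basin of its continuation. By 5.1, for large $M$ the solution enters this neighborhood, whatever the value of $\delta\in(0,q_f]$. ●

**Comment 5**
For fixed $M$, the basin of a robustly stable equilibrium is open among all terminal costs. The conclusion of 5.2 therefore persists when the weights of the other players differ slightly from one another.

## 6. CONCLUSIONS

Stability within the symmetric class does not ensure that an equilibrium survives small differences in the terminal costs. In the scalar games satisfying (9), the only stable branch with a fixed number of equal leaders has exactly one leader, although the state equations and running costs favor no player. Under the assumptions of Proposition 5.2, the role goes to the player with the lower terminal weight.

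Convergence from nearly equal terminal costs to this equilibrium was proved only for large $\mu_1$. We do not know whether it holds throughout (9), where we have shown local stability and the onset at horizons of order $\log M$. Our classification does not cover unequal leaders, a growing number of leaders, or unbounded coefficients. In the matrix case, it remains to identify what replaces a symmetric equilibrium that fails the test of Proposition 2.
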